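\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\artanh}{artanh}

\title{Trees versus Leaves: Worst-Case Limits of\\ Adversarial Random Forests in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversarial random forest models a distribution by a product of marginals in each leaf. We determine how well such a model, with the best possible splits, can compete with a mixture of $M$ product distributions. Take $d$ Boolean features, exact leaf parameters, and $B\le L$ trees with at most $L$ leaves each. Once $d\ge C\log^3(ML)$, the worst-case excess log-loss per feature is of order
\[
\frac{(\log M)^2}{\log(MB)\,\log(ML)}.
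\]
Accuracy $\epsilon$ therefore takes $M^{\Theta(1/\epsilon)}$ leaves with one tree, but only $M^{\Theta(1/\sqrt\epsilon)}$ with a forest. If conditional probabilities are bounded away from zero, purely random splits attain this rate, and it remains sharp for honest forests when $L$ is replaced by the sample size. Data synthesis does not share the gain: the worst-case Wasserstein error over such mixtures is of order $\sqrt{\log M/\log(ML)}$ for every number of trees. For continuous features with uniformly smooth and positive conditional densities, and $M\le L$, the likelihood rate acquires a second term $(\log M/\log(ML))^{5/3}$. This last result is sharp up to a factor $(\log\log L)^2$.
\end{abstract}

\section{INTRODUCTION}

Tables with hundreds of columns are a routine input to density estimation and data synthesis. No method can learn an arbitrary distribution on so many features, so a useful guarantee has to compare the method with a structured benchmark. A classic benchmark is the latent class model, in which features are independent given one of $M$ hidden classes.

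Adversarial random forests (ARFs) look for a similar structure without hidden variables \citep{watson}. Each tree partitions the feature space, and features are modeled as independent within each leaf. The fitted forest serves as a density estimator, \textsc{Forde}, and as a sampler, \textsc{Forge}. The theory of \citet{watson} concerns consistency in fixed dimension, where every leaf shrinks to a point. Their experiments include Boolean tables with over a thousand columns and only a few thousand rows. On such a table, the leaves of a balanced tree leave almost every feature unrestricted. They also report that adding trees seems to help \textsc{Forde} more than \textsc{Forge}, although both use the same distribution.

We determine the worst-case limits of the model in this regime, and find that they show the same asymmetry. In likelihood, the logarithms of the number of trees and of the number of leaves multiply, so a forest can be superpolynomially smaller than any equally accurate tree. In Wasserstein distance, the optimal rate does not depend on the number of trees. Our lower bounds allow the splits to be chosen with full knowledge of the target. No better discriminator, and no further adversarial rounds, can overcome them.

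After reviewing related work (Sect.~\ref{sec:related}) and fixing notation (Sect.~\ref{sec:background}), we state the rates (Sect.~\ref{sec:limits}) and describe the distributions that attain them (Sect.~\ref{sec:examples}). Sects.~\ref{sec:discussion} and~\ref{sec:conclusion} cover limitations and open problems.

\section{RELATED WORK}\label{sec:related}

Averaging is known to reduce the bias of random partitions. \citet{arlot} and \citet{mourtada} show that purely random forests converge faster than their trees on smooth regression functions. These are polynomial gains in fixed dimension, caused by cancellation between small cells. The gain studied here is superpolynomial, and comes from the one leaf in the forest that fits a point best.

The closest earlier tool is the pinning lemma, by which conditioning on a few random coordinates leaves the others nearly independent on average \citep{montanari,raghavendra}. \citet{austin} uses such conditioning to decompose distributions of small dual total correlation, which include mixtures of few products, into parts that are close to products in transport distance. Our single-tree upper bounds follow from this standard argument, and we do not claim them as new. \citet{jain} prove that the pinning bound on average covariances is optimal. Recent variants treat heavy tails and finer covariance estimates \citep{abh,ahr}. These results concern a typical conditioning. We need to control the best of $B$ conditionings, and obtain up to a quadratic improvement in the rate.

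Our proofs borrow several ideas. Repeatedly removing a subcube on which a set is unusually dense is the idea behind the density-restoring partitions of \citet{goos}. That a selected subset of observations can teach a learner better than a random sample was shown by \citet{ma}. Our bound on the imbalance of leaves is a relative of the inequality of \citet{odonnell} for decision trees. \citet{theis} observe that a high-dimensional mixture may combine good likelihood with poor samples. We show that for ARFs the gap can be unavoidable, and find its size.

Mixtures of products can also be estimated directly \citep{feldman,vandermeulen}, and \citet{leland} study the size of probabilistic circuits that approximate a given distribution. Those models have free parameters. In an ARF, every parameter is determined by the partition and the data.

\section{BACKGROUND}\label{sec:background}

The feature space is $\{-1,1\}^d$ (the \textit{Boolean case}) or $[0,1]^d$ (the \textit{continuous case}). Densities are taken with respect to the uniform probability measure $u$, and a distribution and its density share a symbol. Logarithms are natural. A tree uses axis-aligned splits to partition the space into leaves $\ell=I_1\times\dots\times I_d$. Let $\ell_b(\mathbf x)$ be the leaf of tree $b$ that contains $\mathbf x$. For a target $p$, the ARF density with exact leaf parameters is
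\[
q=\frac1B\sum_{b=1}^Bq_b,\qquad q_b(\mathbf x)=p(\ell)\prod_{j=1}^dp(x_j\mid\ell),\quad \ell=\ell_b(\mathbf x).
\]
Leaves with $p(\ell)=0$ are ignored. In the terms of \citet{watson}, errors of coverage and density are zero here, and only the failure of local independence remains. We write $\mathcal Q_{B,L}(p)$ for the set of all such $q$ built from $B$ trees with at most $L$ leaves each. Estimated parameters are treated in Sect.~\ref{sec:finite}.

Fix $\gamma\in(0,1/4]$. In the Boolean case, let $\mathcal F$ contain all univariate densities. In the continuous case, let it contain the $C^2$ densities with $\gamma\le f\le1/\gamma$ and $|f''|\le1/\gamma$. Let $\mathcal M_M$ be the set of mixtures of at most $M\ge2$ products with factors in $\mathcal F$. Our benchmark is
\[
\kappa_M(p):=\inf_{r\in\mathcal M_M}\KL(p\|r).
\]
Thus $\KL(p\|q)-\kappa_M(p)$ is the expected test log-loss of $q$ minus that of the best latent class model. For Boolean data synthesis we use the Wasserstein distance $W(p,q)$, the least expected fraction of differing features over all couplings of $p$ and $q$.

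A \textit{purely random tree} on Boolean features draws a depth uniformly from $\{0,\dots,\lfloor\log_2L\rfloor\}$, draws that many features uniformly with replacement, and splits on all of them. A purely random forest consists of independent such trees. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except in upper bounds under (H1) or (H2) below, where they depend on $\gamma$.

\section{LIMITS OF ADVERSARIAL RANDOM FORESTS}\label{sec:limits}

Define
\[
R=R(M,B,L):=\frac{(\log M)^2}{\log(MB)\log(ML)},\qquad R_1:=R(M,1,L)=\frac{\log M}{\log(ML)}.
\]
As $B$ grows from $1$ to $L$, the rate $R$ falls from $R_1$ to $R_1^2$. Some results use one of the following assumptions:
\begin{itemize}[noitemsep,leftmargin=12mm]
\item[(H1)] Features are Boolean, and each value of each feature has conditional probability at least $\gamma$ given the other features.
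\item[(H2)] Features are continuous, $p$ is positive, and the conditional density of each feature given the others lies in $\mathcal F$.
\end{itemize}
These are dimension-free counterparts of the boundedness and smoothness conditions of \citet{watson}. In the continuous case, every member of $\mathcal M_M$ satisfies (H2), since $\mathcal F$ is convex. Our main upper bound needs neither assumption. All proofs are in Appx.~\ref{app}.

\begin{theorem}[Likelihood]\label{thm:kl}
In the Boolean case, let $1\le B\le L$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every $p$, some $q\in\mathcal Q_{B,L}(p)$ satisfies
\[
\KL(p\|q)\le\kappa_M(p)+CdR+2\log(MB).
\]
Under (H1), the purely random forest satisfies such a bound in expectation.
\item There is a $p\in\mathcal M_M$ satisfying (H1) such that every $q\in\mathcal Q_{B,L}(p)$ has
\[
\KL(p\|q)\ge cdR-C\log(ML).
\]
\end{enumerate}
\end{theorem}

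For $d\ge C\log^3(ML)$ the logarithmic terms are absorbed, and the optimal worst-case excess loss per feature is $\Theta(R)$.

The upper bound assigns each point to one tree that fits it well. For a set $A$ and a leaf $\ell$ with $p(A\cap\ell)>0$, define the \textit{mismatch}
\[
\Delta(A,\ell):=\frac1d\sum_{j=1}^d\Delta_j,\qquad
\Delta_j:=\sup_{f\in\mathcal F}\E\Big[\log\frac{f(X_j\mid I_j)}{p(X_j\mid\ell)}\,\Big|\,\mathbf X\in A\cap\ell\Big],
\]
where $\mathbf X\sim p$. In the Boolean case, $\Delta_j$ is the KL divergence between the laws of $X_j$ given $A\cap\ell$ and given $\ell$.

\begin{lemma}\label{lm:decomp}
Let $r\in\mathcal M_M$ have components $\pi_z$, and let $z(\mathbf x)$ maximize $\pi_z(\mathbf x)$. Assign each point to one of the $B$ trees, and let $A_{zb}$ be the set of points with $z(\mathbf x)=z$ assigned to tree $b$. Then
\[
\KL(p\|q)\le\KL(p\|r)+2\log(MB)+d\sum_{z,b}\ \sum_{\ell\text{ in tree }b}p(A_{zb}\cap\ell)\,\Delta(A_{zb},\ell).
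\]
\end{lemma}

Ordinary pinning gives a set of mass $e^{-h}$ an average mismatch of order $h/\log L$. The next lemma obtains a smaller mismatch on a small part of the set. Further trees then cover the rest.

\begin{lemma}[Tilted pinning]\label{lm:tilt}
In the Boolean case, let $\log2\le h\le\beta\le\frac14\log L$ and $p(A)\ge e^{-h}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item In some tree with at most $L$ leaves, the leaves with $\Delta(A,\ell)\le16h^2/(\beta\log L)$ hold at least a fraction $e^{-\beta}/2$ of the mass of $A$.
\item Under (H1), the leaves of a purely random tree with $\Delta(A,\ell)\le64h^2/(\gamma\beta\log L)$ hold at least a fraction $e^{-\beta}/4$ in expectation.
\end{enumerate}
\end{lemma}

\subsection{Data Synthesis}

\textsc{Forge} picks a tree uniformly, so its output reflects typical leaves. The rare leaves that improve the likelihood have little effect on it.

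\begin{theorem}[Synthesis]\label{thm:w}
In the Boolean case, let $L\ge1$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every $p\in\mathcal M_M$ and $B\ge1$, some $q\in\mathcal Q_{B,L}(p)$ has $W(p,q)\le\sqrt{R_1}$.
\item If $d\ge C\log(ML)$, there is a $p\in\mathcal M_M$ satisfying (H1) such that $W(p,q)\ge c\sqrt{R_1}$ for every $B\ge1$ and every $q\in\mathcal Q_{B,L}(p)$.
\end{enumerate}
\end{theorem}

\subsection{Continuous Features}

With smooth marginals, averaging can no longer square the error.

\begin{theorem}[Smooth densities]\label{thm:smooth}
In the continuous case, let $L\ge\max\{16,M,B\}$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Under (H2), some $q\in\mathcal Q_{B,L}(p)$ satisfies
\[
\KL(p\|q)\le\kappa_M(p)+Cd\,(\log\log L)^2\big(R+R_1^{5/3}\big)+2\log(MB).
\]
\item There is a $p\in\mathcal M_M$ such that every $q\in\mathcal Q_{B,L}(p)$ has
\[
\KL(p\|q)\ge cd\big(R+R_1^{5/3}\big)-C\log(ML).
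\]
\end{enumerate}
\end{theorem}

The two terms meet at $\log(MB)=(\log M)^{1/3}(\log ML)^{2/3}$. Up to the iterated logarithm, further trees do not improve the rate in this range of $B$.

\subsection{Finite Samples}\label{sec:finite}

We return to Boolean features. Following condition (A3)(i) of \citet{watson}, call a forest \textit{honest} if each tree estimates its leaf parameters from an i.i.d.\ sample independent of that tree's splits. The splits may otherwise depend on $p$ and on data in any way. Features fixed by a leaf keep their value. The mean of any other feature is estimated by its sample mean in the leaf, times a factor $\nu\in[0,1]$ that depends on the leaf count and is zero for empty leaves. This includes maximum likelihood and additive smoothing. Coverage estimates may be any probability vector. Let $\hat q$ be the resulting density.

\begin{theorem}[Sample size]\label{thm:n}
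In the Boolean case, let $1\le B\le n$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Under (H1), a purely random forest with $L=\lceil n^{1/3}\rceil$, fitted to $n$ samples with add-one smoothing, satisfies for all $M\ge2$
\[
\E\,\KL(p\|\hat q)\le\kappa_M(p)+Cd\,R(M,B,n)+2\log(MB).
\]
\item If $d\ge C\log^3(Mn)$, there is a $p\in\mathcal M_M$ satisfying (H1) on which every honest forest of $B$ trees, with at most $n$ leaves each, has $\E\,\KL(p\|\hat q)\ge cd\,R(M,B,n)$.
\end{enumerate}
\end{theorem}

Under (H1) and in this range of $d$, a small excess loss $\epsilon$ per feature thus costs $M^{\Theta(1/\epsilon)}$ samples with one honest tree, and $M^{\Theta(1/\sqrt\epsilon)}$ with up to $n$ of them. The estimator in (a) runs in polynomial time and does not need to know $M$.

\section{EXAMPLES}\label{sec:examples}

All our lower bounds use one family. Let $k=\lfloor\log_2M\rfloor\le d$, and divide the features into blocks $G_1,\dots,G_k$ of sizes $m_i\in[d/(2k),2d/k]$. Fix $\eta\in(0,1/10]$ and a univariate function $w$ with $|w|\le1$ and mean zero under $u$. Draw $\mathbf Z$ uniformly from $\{-1,1\}^k$. Given $\mathbf Z$, draw the features independently, with
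\begin{equation}\label{eq:family}
X_j\ \text{of density}\ 1+\eta Z_iw,\qquad j\in G_i.
\end{equation}
We describe the case $M=2$ informally.

\paragraph{Weak signals separate trees from forests.}
Take Boolean features and $w(x)=x$. A leaf that fixes $t\approx\log L$ features has a posterior mean for $Z$ of about $\eta$ times their sum. This sum is typically of order $\sqrt t$, so one tree needs $t\approx\eta^{-2}$. Among the $B$ leaves that contain a given point, the largest sum is of order $\sqrt{t\log B}$. Using that leaf alone costs the density a factor $B$, which is negligible per feature. A forest therefore needs only $t\log B\approx\eta^{-2}$.

\paragraph{Good likelihood can come with poor samples.}
Take the same target with $\eta^2=c/\log L$ and large $d$. The product of the marginals has a loss of order $\eta^2$ per feature. A purely random forest with $B=L$ reduces it to $O(\eta^4)$. Yet the product of the marginals is within Wasserstein distance $\eta/2$ of the target, and no forest with $L$ leaves per tree comes closer than $\eta/4$.

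\paragraph{A notch gives the exponent $5/3$.}
Let $w$ have a notch of width about $\omega$ at the center of $[0,1]$. Smoothness allows $\eta\approx\omega^2$, so the classes differ by about $\omega^5$ in KL divergence per feature. An interval favors the notched class only if it misses part of the notch. It then loses a constant fraction of the volume and gains only about $\omega^3$ in log-odds. If $\omega^3\log L$ is small, even the best leaf containing a typical point fails to identify this class.

\section{DISCUSSION}\label{sec:discussion}

The limits above do not come from a shortage of components, as the forest may have far more than $M$. They come from tying each component to the marginals of a leaf. A method that refits its leaf parameters freely is outside their scope. The results also suggest caution in selecting a generator by held-out likelihood, since extra trees may improve that score greatly while leaving the Wasserstein error at the same order.

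Several restrictions should be kept in mind. Our upper bounds use constructed or purely random splits, and we do not show that Gini splits or the adversarial loop attain them. The likelihood rates are proved for $B\le L$, or $B\le n$. Thm.~\ref{thm:n}(b) requires honesty, while Thms.~\ref{thm:w} and~\ref{thm:smooth} concern exact leaf parameters. Finally, these are worst-case statements with unoptimized constants. They agree in direction with the observations of \citet{watson}, but do not predict performance on a given table.

\section{CONCLUSION}\label{sec:conclusion}

Against latent class models on many Boolean features, averaging can square the worst-case likelihood error of an ARF, while the Wasserstein rate stays that of one tree. For twice differentiable marginals, the exponent $2$ becomes $5/3$, up to iterated logarithms. It remains open whether those logarithms can be removed, and whether forests that reuse their training data can beat Thm.~\ref{thm:n}(b).

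\appendix
\section{PROOFS}\label{app}

\subsection{Proof of Lemma~\ref{lm:decomp}}

Assume $\KL(p\|r)<\infty$. On $A_{zb}\cap\ell$ we have $r\le\pi_z$ and $q\ge q_b/B$, so
\[
\log\frac{r(\mathbf x)}{q(\mathbf x)}\le\log B+\log\frac{\pi_z(\ell)}{p(\ell)}+\sum_j\log\frac{\pi_z(x_j\mid\ell)}{p(x_j\mid\ell)}.
\]
Take expectations under $p$. The last sum has conditional mean at most $d\,\Delta(A_{zb},\ell)$. By Jensen's inequality, the middle term has mean at most $\log\sum_{z,b,\ell}\pi_z(\ell)\le\log(MB)$. \qed

\subsection{Proof of Lemma~\ref{lm:tilt}}\label{app:tilt}

We first fix notation that also serves the continuous case. Divide the range of each feature into $K$ cells: its two values in the Boolean case, or $K$ equal intervals otherwise. Let $Y_j$ be the cell of $X_j$. In the upper bounds, splitting on $j$ means splitting by the value of $Y_j$. Put $t=\lfloor\log L/\log K\rfloor+1$. A purely random tree has depth uniform on $\{0,\dots,t-1\}$, and hence at most $L$ leaves.

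Let $\mu=p(\cdot\mid A)$ and $s=\beta/h\ge1$. Since $\mu\le e^hp$,
\begin{equation}\label{eq:phi}
\Phi(\ell):=\mu(\ell)^{1+s}p(\ell)^{-s}\le e^\beta\mu(\ell).
\end{equation}
Nodes with $\mu(\ell)=0$ contribute nothing below. At any other node, let $a$ and $a'$ be the laws of $Y_j$ under $\mu(\cdot\mid\ell)$ and $p(\cdot\mid\ell)$. Splitting on $j$ replaces $\Phi(\ell)$ by a total of $(1+\psi_j)\Phi(\ell)$, where
\[
\psi_j=\sum_ya'_y\,g(v_y),\qquad v_y=\frac{a_y}{a'_y}-1,\qquad g(v)=(1+v)^{1+s}-1-(1+s)v.
\]
The function $g$ is convex, $g(0)=g'(0)=0$, and $g''\ge s^2/2$ on $[-1/(2s),\infty)$. Hence
\begin{equation}\label{eq:g}
g(v)\ge s^2v^2/4\ \text{ for }v\ge-1/(2s),\qquad g(v)\ge s|v|/8\ \text{ for }|v|\ge1/(2s).
\end{equation}

\paragraph{Part (b).}
For an unsplit feature, (H1) gives $\Delta_j\le(a_1-a'_1)^2/(a'_1a'_{-1})\le2(a_1-a'_1)^2/\gamma$. Applying \eqref{eq:g} to the value with $v_y\ge0$ gives $\psi_j\ge s^2(a_1-a_1')^2/4\ge\gamma s^2\Delta_j/8$. For a feature already split on, $\psi_j=\Delta_j=0$.

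Let $\Phi_i$ be the expectation of $\sum_\ell\Phi(\ell)$ after splitting on $i$ random features. Then $1=\Phi_0\le\dots\le\Phi_t\le e^\beta$. So at least half of the depths $i<t$ have $\log(\Phi_{i+1}/\Phi_i)\le2\beta/t\le1/2$. At such a depth,
\[
\frac{\gamma s^2}8\,\E\sum_\ell\Phi(\ell)\Delta(A,\ell)\le\Phi_{i+1}-\Phi_i\le\frac{4\beta}t\Phi_i.
\]
By Markov's inequality, leaves with $\Delta\le64\beta/(\gamma s^2t)$ contribute at least $\Phi_i/2\ge1/2$ to $\Phi_i$. By \eqref{eq:phi}, their expected $\mu$-mass is at least $e^{-\beta}/2$. Average over the depth and use $t\ge\log L$.

\paragraph{Part (a).}
Without (H1), useful paths can be long, so we charge for lost mass instead of depth. We claim that for two-point distributions $a\ll a'$, $s\ge1$ and $0<\theta\le1$,
\begin{equation}\label{eq:two}
\sum_ya_y^{1+s+\theta}(a'_y)^{-s}\le1\quad\Longrightarrow\quad\KL(a\|a')\le4\theta/s^2.
\end{equation}
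If $a$ is a point mass, the hypothesis forces $a'=a$. Otherwise let $\rho_y=\log(a_y/a'_y)$ and $c_y=\log(1/a_y)$, and label the two values $0,1$ so that $\rho_0\le0\le\rho_1$. The hypothesis reads $\sum_ya_ye^{s\rho_y-\theta c_y}\le1$. The term $y=1$ alone gives $s\rho_1\le2c_1$, and so
\[
s|\rho_0|\le\frac{s(a_1-a_1')}{a_0}\le\frac{sa_1\rho_1}{a_0}\le\frac{2a_1c_1}{a_0}\le2.
\]
It follows that $e^{s\rho_0-\theta c_0}\ge e^{s\rho_0}-\theta c_0\ge1+s\rho_0+(s\rho_0)^2/4-\theta c_0$. For the other term, use $e^x\ge1+x+x_+^2/2$. Since $\sum a_y\rho_y\ge0$ and $\sum a_yc_y\le\log2$, we obtain
\[
a_0(s\rho_0)^2/4+a_1(s\rho_1-\theta c_1)_+^2/2\le\theta\log2.
\]
As $|\rho_0|\le2$, we also have $\KL(a\|a')=\sum a_y(e^{-\rho_y}-1+\rho_y)\le1.1a_0\rho_0^2+a_1\rho_1^2/2$. Therefore
\[
s^2\KL(a\|a')\le1.1a_0(s\rho_0)^2+a_1(s\rho_1-\theta c_1)_+^2+\theta^2a_1c_1^2\le(4.4\log2+4e^{-2})\theta<4\theta,
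\]
which proves \eqref{eq:two}.

Set $\theta=4\beta/\log L$ and $\epsilon=4\theta/s^2=16h^2/(\beta\log L)$. Starting at the root, split any node with $\mu(\ell)\ge L^{-1/2}$ on a feature with $\Delta_j>\epsilon$, as long as one exists. By \eqref{eq:two}, each split increases $\sum_\ell\Phi(\ell)\mu(\ell)^\theta$, which starts at $1$. By \eqref{eq:phi}, leaves with $\mu(\ell)<L^{-1/2}$ contribute at most $e^\beta L^{-\theta/2}=e^{-\beta}\le1/2$ to this sum. The other leaves have $\Delta\le\epsilon$, and their $\mu$-mass must be at least $e^{-\beta}/2$.

It remains to count the leaves. By the chain rule, each split adds at least $\epsilon L^{-1/2}$ to the KL divergence between the leaf distributions of $\mu$ and $p$. That divergence is at most $h$. So there are at most $h\sqrt L/\epsilon\le\sqrt L(\log L)^2/(64\log2)\le L/20$ splits. \qed

\subsection{Proof of Thm.~\ref{thm:kl}(a)}\label{app:cover}

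We use ordinary pinning in the following form. For a finitely valued $V$ and any features $j_1,\dots,j_t$, the chain rule gives $\sum_{i<t}I(Y_{j_{i+1}};V\mid Y_{j_1},\dots,Y_{j_i})\le H(V)$. Averaging over a purely random tree,
\begin{equation}\label{eq:pin}
\E\Big[\frac1d\sum_jI(Y_j;V\mid\text{leaf})\Big]\le\min\{\log K,\ H(V)/t\}.
\end{equation}

\begin{lemma}[Covering]\label{lm:cover}
Let $\delta,\epsilon_0\ge0$ and $\beta=\frac14\log B$. Suppose that $\Delta_j\le\KL(a\|a')+\delta$ for all sets $A$, features $j$, and nodes formed by cell splits. If $B\ge M^8$, suppose also the following. Whenever $\log M\le h\le\beta$ and $p(A)\ge e^{-h}$, there is a possibly random tree with at most $L$ leaves in which the leaves with $\Delta(A,\ell)\le\epsilon_0(h/\log M)^2$ hold an expected fraction at least $e^{-\beta}/4$ of the mass of $A$. Then for each $r\in\mathcal M_M$ there is a random $q\in\mathcal Q_{B,L}(p)$ with
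\[
\E\,\KL(p\|q)\le\KL(p\|r)+2\log(MB)+Cd\Big(\epsilon_0+\delta+\frac{(\log M)^2}{t\log(MB)}\Big).
\]
If the hypothesis holds with purely random trees, then $q$ can be taken to be the purely random forest.
\end{lemma}

\begin{proof}
We construct the assignment in Lemma~\ref{lm:decomp}, and call the sum of weighted mismatches its cost. The last tree is purely random and receives all points not yet assigned. If these have mass $U$, let $V=z(\mathbf X)\in\{1,\dots,M\}$ on them and $V=0$ elsewhere. By \eqref{eq:pin}, their expected cost is at most $\delta+H(V)/t$. If $B<M^8$, assign every point in this way. Then $H(V)\le\log M\le9(\log M)^2/\log(MB)$, and we are done.

Let $B\ge M^8$, and choose the first $B-1$ trees in turn. While the unassigned mass $U$ is at least $Me^{-\beta}$, let $A$ be the heaviest unassigned part of a class $\{z(\mathbf x)=z\}$. Apply the hypothesis with $h=\log(M/U)$, and assign to the new tree the points of $A$ in its leaves of small mismatch. Once $U<Me^{-\beta}$, draw purely random trees and assign them nothing. Since $\log(M/U)$ increases as $U$ falls, the total cost of these steps is at most
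\[
\epsilon_0\int_0^1\Big(\frac{\log(M/v)}{\log M}\Big)^2dv\le9\epsilon_0.
\]
Each active step removes an expected fraction at least $e^{-\beta}/(4M)$ of $U$. The mass left for the last tree thus satisfies
\[
\E U\le Me^{-\beta}+\exp\big(-(B-1)e^{-\beta}/(4M)\big)\le B^{-1/8}+\exp(-B^{5/8}/8)\le2B^{-1/8}.
\]
The entropy $H(V)$ is at most $U\log M$ plus the binary entropy of $U$, and hence at most $C\sqrt U\log M$. So $\E H(V)\le CB^{-1/16}\log M\le C(\log M)^2/\log(MB)$.
\end{proof}

To prove the theorem, choose $r$ with $\KL(p\|r)\le\kappa_M(p)+dR$. If $L<M$, then $R\ge1/4$. Assign all points to one purely random tree, and use Lemma~\ref{lm:decomp} with the bound $\log2$ in \eqref{eq:pin}. If $L\ge M$, then $t\ge\frac12\log(ML)$. Apply Lemma~\ref{lm:cover} with $\delta=0$ and $\epsilon_0=CR$. Since $B\le L$, its hypothesis follows from Lemma~\ref{lm:tilt}(a) in general, and from Lemma~\ref{lm:tilt}(b) for purely random trees under (H1). \qed

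\subsection{Proof of Thm.~\ref{thm:kl}(b)}\label{app:lower}

The bound is trivial if $d<k$. Otherwise let $p$ be as in \eqref{eq:family}, for now with general $w$ on either feature space. Put $\sigma^2=\int w^2du$, $\Lambda=\log(MB)$ and $\Gamma=\log(MBL)$. For a leaf $\ell$, let $w_j$ be the $u$-average of $w$ over $I_j$, and let
\[
D=\log\frac1{u(\ell)},\qquad S_i=\sum_{j\in G_i}w_j,\qquad\tau_i=\tanh\Big(\sum_{j\in G_i}\artanh(\eta w_j)\Big).
\]
We have $p(\ell\mid\mathbf Z)=u(\ell)\prod_i\prod_{j\in G_i}(1+\eta Z_iw_j)$. Given $\mathbf X\in\ell$, the $Z_i$ are therefore independent with means $\tau_i$. Since $w$ has mean zero, $|w_j|\le\min\{1,1/u(I_j)-1\}\le2\log(1/u(I_j))$. Thus
\begin{equation}\label{eq:leaf}
\sum_j|w_j|\le2D,\qquad p(\ell)\le u(\ell)e^{\eta\|S\|_1}\le u(\ell)e^{2\eta D}.
\end{equation}
Inside a maximum over $b$, these quantities refer to the leaf $\ell_b(\mathbf X)$. We repeatedly use $\E\max_bV_b\le\lambda^{-1}\log\sum_b\E e^{\lambda V_b}$ for $\lambda>0$.

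\begin{lemma}\label{lm:know}
Every tree has $\E e^{D/2}\le L$, and so $\E\max_bD\le2\Gamma$. If $\eta=\eta_*:=k/(500\sqrt{\Lambda\Gamma})$, then
\[
\E\max_b\|S\|_1\le10\sqrt{\Lambda\Gamma},\qquad\E\max_b\|\tau\|_1\le k/40.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:leaf}, $p(\ell)e^{D/2}\le1$ for each leaf, which gives the first claim. Let $\lambda=\frac14\sqrt{\Lambda/\Gamma}$ and $\mathbf z\in\{-1,1\}^k$. Since $e^y\le(1+y)e^{y^2}$ for $|y|\le1/2$, and $\sum_jw_j^2\le2D$,
\[
e^{2\lambda\langle\mathbf z,S\rangle}\le e^{8\lambda^2D}\prod_i\prod_{j\in G_i}(1+2\lambda z_iw_j).
\]
The product, multiplied by $u(\ell)$, is the probability of $\ell$ under a product distribution. These probabilities sum to one over a tree. By Cauchy--Schwarz and concavity,
\[
\sum_\ell u(\ell)e^{\lambda\langle\mathbf z,S\rangle}\le\Big(\sum_\ell u(\ell)^{1-8\lambda^2}\Big)^{1/2}\le L^{4\lambda^2}.
\]
As $k\le\Lambda/\log2$, we have $\eta\le\lambda/2$. Summing over $\mathbf z$ and using \eqref{eq:leaf} gives $\E e^{\lambda\|S\|_1/2}\le2^kL^{4\lambda^2}$. Hence $\E\max_b\|S\|_1\le(2/\lambda)(\Lambda+4\lambda^2\Gamma)=10\sqrt{\Lambda\Gamma}$.

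Finally, $|\artanh y-y|\le|y|^3$ for $|y|\le1/2$, so $\|\tau\|_1\le\eta\|S\|_1+2\eta^3D$. The expected maximum is at most $11\eta\sqrt{\Lambda\Gamma}\le k/40$.
\end{proof}

\begin{lemma}\label{lm:loss}
If $\E\max_b\sum_i(\tau_i)_+\le k/8$, then $\KL(p\|q)\ge\eta^2\sigma^2d/128-C\Gamma$.
\end{lemma}

\begin{proof}
Let $F_i(v)=\sum_{j\in G_i}\log(1+\eta v\,w(X_j))$. For $j\in G_i$,
\[
p(x_j\mid\ell)=\E\Big[\frac{1+\eta Z_iw(x_j)}{u(I_j)(1+\eta Z_iw_j)}\,\Big|\,\mathbf X\in\ell\Big]\le\frac{(1+\eta\tau_iw(x_j))\,e^{2\eta|w_j|}}{u(I_j)}.
\]
With \eqref{eq:leaf} and $6\eta\le1$, this gives $\log q_b(\mathbf X)\le D+\sum_iF_i(\tau_i)$. On the other hand, $\log p(\mathbf X)\ge\sum_iF_i(Z_i)-k\log2$.

Put $Q_i=\sum_{j\in G_i}w(X_j)^2$. On $[-1,1]$ we have $F_i''\le-\eta^2Q_i/2$, so
\[
F_i(Z_i)-F_i(\tau_i)\ge\eta^2Q_i(\tau_i-Z_i)^2/4-2|F_i'(Z_i)|.
\]
Given $\mathbf Z$, the score $F_i'(Z_i)$ has mean zero and variance at most $2\eta^2\sigma^2m_i$. The variable $Q_i$ has conditional mean at least $\sigma^2d/(4k)$ and conditional variance at most $2\sigma^2m_i$. Consequently,
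\[
\sum_i\big(F_i(Z_i)-F_i(\tau_i)\big)\ge\frac{\eta^2\sigma^2d}{16k}\|\tau-\mathbf Z\|_2^2-\Xi,
\]
where $\Xi=\sum_i\big(\eta^2|Q_i-\E[Q_i\mid\mathbf Z]|+2|F_i'(Z_i)|\big)$ does not depend on $b$, and $\E\,\Xi\le C\eta\sigma\sqrt{kd}$.

Since $\|\tau-\mathbf Z\|_2^2\ge\#\{i:Z_i=1\}-2\sum_i(\tau_i)_+$, the hypothesis gives $\E\min_b\|\tau-\mathbf Z\|_2^2\ge k/4$. Using $q\le\max_bq_b$ and Lemma~\ref{lm:know},
\[
\KL(p\|q)\ge\eta^2\sigma^2d/64-C\eta\sigma\sqrt{kd}-3\Gamma.
\]
The middle term is at most $\eta^2\sigma^2d/128+Ck$ in absolute value.
\end{proof}

For the theorem, take $w(x)=x$ and $\eta=\eta_*$. Conditional probabilities lie between $(1-\eta)/2$ and $(1+\eta)/2$, so (H1) holds. Since $B\le L$, we have $\Gamma\le2\log(ML)$ and $\eta_*^2\ge cR$. Lemmas~\ref{lm:know} and~\ref{lm:loss} finish the proof. \qed

\subsection{Proof of Thm.~\ref{thm:w}}

\paragraph{Part (a).}
Let $V$ be the latent class. Features are independent given $V$ and the leaf, so a single tree has
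\[
\KL(p\|q)=\sum_jH(X_j\mid\text{leaf})-H(\mathbf X\mid\text{leaf})\le\sum_jI(X_j;V\mid\text{leaf}).
\]
By \eqref{eq:pin}, some tree makes this at most $2dR_1$. The inequality of \citet{marton} states that $W(\mu,\pi)^2\le\KL(\mu\|\pi)/(2d)$ for any $\mu$ and any product distribution $\pi$. Apply it in each leaf and average by Jensen's inequality to get $W(p,q)\le\sqrt{R_1}$. Repeat this tree $B$ times.

\paragraph{Part (b).}
Take $w(x)=x$, and take $\eta=\eta_*$ as defined for $B=1$. Then $\eta^2\ge cR_1$, and the condition on $d$ ensures $\eta^2d\ge9k$. Let $T_i=\sum_{j\in G_i}X_j$, so that $\E_p\|T\|_1\ge\E\langle\mathbf Z,T\rangle=\eta d$.

Under $q_b$, the leaf has the same law as under $p$. Given the leaf, $T_i$ has variance at most $m_i$ and a mean of absolute value at most $|S_i|+\eta m_i|\tau_i|$. Applying Lemma~\ref{lm:know} to this one tree,
\[
\E_{q_b}\|T\|_1\le\frac k{50\eta}+\frac{\eta d}{20}+\sqrt{kd}\le\frac{\eta d}2.
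\]
The same bound holds for any average of trees. Changing one feature changes $\|T\|_1$ by at most $2$, so $W(p,q)\ge\eta/4$. \qed

\subsection{Proof of Thm.~\ref{thm:smooth}}

\paragraph{Part (a).}
Use the notation of Appx.~\ref{app:tilt} with $K=\lceil(\log L)^2\rceil\le L$, so that $t\ge2$. We first show that
\begin{equation}\label{eq:smooth}
\Delta_j\le\min\Big\{\KL(a\|a'),\ C\psi_j/s^2+C(\psi_j/s)^{5/3}\Big\}+C/K.
\end{equation}
By (H2) and averaging, $p(x_j\mid\ell)=f_0(x_j\mid I_j)$ for some $f_0\in\mathcal F$. For any $f\in\mathcal F$, the function $\varphi=\log(f/f_0)$ and its first two derivatives are bounded by $C$. If $j$ has been split on, then $I_j$ has length $1/K$, so the log-ratio of the two conditional densities is at most $C/K$.

Otherwise $I_j=[0,1]$. Let $\varphi_y$ be the $f_0$-average of $\varphi$ on cell $y$. The expectation that defines $\Delta_j$ is at most $\sum_ya_y\varphi_y+C/K$. Jensen's inequality gives $\sum_ya'_ye^{\varphi_y}\le1$, and hence $\sum_ya_y\varphi_y\le\KL(a\|a')$.

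For the second bound, let $\|\varphi\|$ be the norm in $L_2(f_0)$. Then $\int f_0\varphi=-\int f_0(e^\varphi-1-\varphi)\le-c\|\varphi\|^2$. On any interval of length $\omega\le1$, the function $\varphi$ is within $C\omega^2$ of an affine function. This gives $\|\varphi\|_\infty\le C(\omega^{-1/2}\|\varphi\|+\omega^2)$, and optimizing $\omega$ gives $\|\varphi\|_\infty\le C\|\varphi\|^{4/5}$. Treat the cells with $|v_y|\le1/(2s)$ by Cauchy--Schwarz and the others by the supremum norm. By \eqref{eq:g},
\[
\sum_ya_y\varphi_y=\int f_0\varphi+\sum_ya'_yv_y\varphi_y\le-c\|\varphi\|^2+\frac{2\sqrt{\psi_j}}s\|\varphi\|+\frac{C\psi_j}s\|\varphi\|^{4/5}.
\]
Maximizing over $\|\varphi\|$ proves \eqref{eq:smooth}.

We apply Lemma~\ref{lm:cover} with $\delta=C/K$ and $B'=\min\{B,2^t\}$ trees, so that $\beta=\frac14\log B'\le t/4$. Given $A$ and $h$, split any node of depth less than $t-1$ on a feature with $\psi_j>8\beta/t$, as long as one exists. Such a split has $1+\psi_j>e^{4\beta/t}$. Therefore
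\[
\sum_\ell\Phi(\ell)\,e^{-4\beta\,\mathrm{depth}(\ell)/t}\ge1.
\]
Leaves of depth $t-1\ge t/2$ contribute at most $e^{-\beta}\le1/2$, by \eqref{eq:phi}. The other leaves have $\mu$-mass at least $e^{-\beta}/2$, and by \eqref{eq:smooth} their mismatch is at most $C\big(h^2/(\beta t)+(h/t)^{5/3}+1/K\big)$. The hypothesis of Lemma~\ref{lm:cover} thus holds with
\[
\epsilon_0=C\Big(\frac{(\log M)^2}{t\log(MB')}+\Big(\frac{\log M}t\Big)^{5/3}+\frac1K\Big).
\]
Since $M,B\le L$, we have $\log M/t\le2R_1\log K$ and $R\ge R_1^2\ge c/K$. For either value of $B'$, it follows that $\epsilon_0\le C(\log K)^2(R+R_1^{5/3})$. Adding $B-B'$ arbitrary trees costs at most $\log(B/B')$. Choose $r$ as in Appx.~\ref{app:cover} to conclude.

\paragraph{Part (b).}
Again we may assume $d\ge k$. It suffices to give one example for each term. For the term $R$, take $w(x)=2x-1$ and $\eta=\eta_*$ in Lemmas~\ref{lm:know} and~\ref{lm:loss}.

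For the other term, let $\chi(y)=(1-y^2)_+^3$, and set
\[
\omega=\frac1{20}\Big(\frac k\Gamma\Big)^{1/3},\qquad w(x)=\omega\int\chi\;-\;\chi\Big(\frac{x-1/2}\omega\Big),\qquad\eta=\frac{\omega^2}6.
\]
Here $\omega\le1/10$, $\int\chi\le1$, $\int\chi^2\ge2/3$ and $|\chi''|\le6$. So $1\pm\eta w\in\mathcal F$ and $\sigma^2\ge\omega/2$.

We always have $w_j\le\omega$. If $I_j$ contains $[1/2-\omega,1/2+\omega]$, then $w_j\le0$. If it does not, then $u(I_j)\le0.6$. In both cases $(w_j)_+\le2\omega\log(1/u(I_j))$. Hence $\sum_i(\tau_i)_+\le4\eta\omega D$, and by Lemma~\ref{lm:know} its expected maximum is at most $8\eta\omega\Gamma\le k/8$. Lemma~\ref{lm:loss} applies with $\eta^2\sigma^2\ge\omega^5/72\ge cR_1^{5/3}$. \qed

\subsection{Proof of Thm.~\ref{thm:n}}

\paragraph{Part (a).}
Let $q'$ and $\hat q'$ be the exact and estimated densities of the first $B'=\min\{B,L\}$ trees, so that $\hat q\ge(B'/B)\hat q'$. Condition on the splits. A leaf with $N$ rows has estimated coverage at least $(N+1)/(n+L)$. A value of an unsplit feature seen $N'$ times in the leaf has estimated probability $(N'+1)/(N+2)$.

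A binomial variable $N$ with parameters $n,\alpha$ satisfies $\E[1/(N+1)]\le1/((n+1)\alpha)$. By Jensen's inequality, the expected log-ratio of true to estimated coverage is at most $L/(n+1)$. Given $N$, the corresponding quantity for each feature is at most $1/(N+1)$. So for $\mathbf x\in\ell$,
\[
\E\log\frac{q_b(\mathbf x)}{\hat q_b(\mathbf x)}\le\frac L{n+1}+\frac d{(n+1)p(\ell)}.
\]
By the log-sum inequality, $\log(q'/\hat q')$ is at most the average of the $\log(q_b/\hat q_b)$ with weights $q_b/(B'q')$. These weights are at most one and do not depend on the sample. Integrating against $p$ gives
\[
\E\,\KL(p\|\hat q)\le\log(B/B')+\E\,\KL(p\|q')+(d+1)B'L/(n+1).
\]
Now apply Thm.~\ref{thm:kl}(a). We have $R(M,B',L)\le9R(M,B,n)$, and the last term is at most $8dn^{-1/3}\le CdR(M,B,n)$.

\paragraph{Part (b).}
Take $w(x)=x$ and $\eta=\eta_*$ with $L=n$. Then $\Gamma\le2\log(Mn)$, so we may assume $d\ge C\Gamma^3$. Let $(\mathbf X,\mathbf Z)$ be a fresh draw, with block sums $T_i=\sum_{j\in G_i}X_j$. Lemma~\ref{lm:know} applies conditionally on the splits.

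Suppose $\ell=\ell_b(\mathbf X)$ has $d'$ unsplit features, $N$ estimation rows, estimated coverage $\hat p(\ell)$, and estimated means $\hat m_j$. Then
\[
\log\hat q_b(\mathbf X)=\log\frac{\hat p(\ell)}{u(\ell)}+\sum_{j\text{ unsplit}}\log(1+y_j),\qquad y_j=\hat m_jX_j.
\]
Since $\E[\hat p(\ell)/p(\ell)]=1$, \eqref{eq:leaf} and Lemma~\ref{lm:know} bound the expected maximum of the first term by $3\Gamma$. If $N=0$ or $d'=0$, the sum vanishes, and we set $J_b$, $\zeta_b$ and $\|T'\|_2^2/d'$ below to zero.

Otherwise let $T'=T-S$, and write the average latent vector of the $N$ rows as $\tau+\xi/\sqrt N$. Condition on $\mathbf X$, on the splits of tree $b$, on which rows fall in $\ell$, and on their latent vectors. By honesty, the $y_j$ are independent, with means $\nu\eta(\tau_i+\xi_i/\sqrt N)X_j$ for $j\in G_i$ and variances $\nu^2(1-\eta^2)/N$. Since $\sqrt{1+y}\le1+y/2-y^2/12$ on $[-1,1]$, the conditional mean of $\prod_j\sqrt{1+y_j}$ is at most $e^{J_b/2}$, where
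\[
J_b=\nu\eta\langle\tau,T'\rangle+\frac{\nu\eta}{\sqrt N}\langle\xi,T'\rangle-\frac{\nu^2d'}{8N}.
\]
Thus $\E\max_b\big(\sum_j\log(1+y_j)-J_b\big)\le2\log B$. Using $\tau_iS_i\ge0$ in the first term of $J_b$, and maximizing the other two over $\nu/\sqrt N$,
\begin{equation}\label{eq:J}
J_b\le\eta\sum_i|\tau_i||T_i|+2\eta^2\zeta_b^2\frac{\|T'\|_2^2}{d'},\qquad\zeta_b:=\frac{\langle\xi,T'\rangle}{\|T'\|_2},
\end{equation}
with $\zeta_b=0$ if $T'=0$. Since $|T_i|\le2\eta d/k+|T_i-\eta m_iZ_i|$, the first term has expected maximum at most $\eta^2d/20+\eta\sqrt{kd}$.

Given $\mathbf X$, the splits of tree $b$, and $N$, the latent signs of the rows in $\ell$ are independent with means $\tau_i$. By Hoeffding's lemma, $\zeta_b$ is conditionally subgaussian with variance proxy $1$. So its conditional second moment is at most $1$, and $\E[e^{\zeta_b^2/4}\mid\mathbf X]\le\sqrt2$. It follows that $\E[\max_b\zeta_b^2\mid\mathbf X]\le4\Lambda$.

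If $D\le\sqrt d/2$, the leaf fixes at most $\sqrt d$ features, and $\|T'\|_2^2/d'\le4\|T\|_2^2/d+4$. The opposite event has probability at most $ne^{-\sqrt d/4}$ for each tree, by Lemma~\ref{lm:know}, and on it $\|T'\|_2^2/d'\le d$. Also $\E\|T\|_2^2\le2\eta^2d^2/k+d$. The second term in \eqref{eq:J} therefore has expected maximum at most
\[
2\eta^2\Big(4\Lambda\big(8\eta^2d/k+8\big)+dBne^{-\sqrt d/4}\Big)\le\frac{\eta^2d}{100}+\Gamma,
\]
where we used $\eta^2\Lambda/k=k/(500^2\Gamma)$ and $d\ge C\Gamma^3$.

Finally, $p(\mathbf X)\ge2^{-k}p(\mathbf X\mid\mathbf Z)$ and Pinsker's inequality give $\E\log p(\mathbf X)\ge\eta^2d/2-\Gamma$. Combining these bounds with $\hat q\le\max_b\hat q_b$,
\[
\E\,\KL(p\|\hat q)\ge0.44\,\eta^2d-\eta\sqrt{kd}-7\Gamma\ge\eta^2d/4-C\Gamma.
\]
Since $\eta\ge1/(500\Gamma)$, this is at least $\eta^2d/8\ge cd\,R(M,B,n)$ when the constant in the condition on $d$ is large enough. \qed

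\end{document}
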